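# The Robust Predictions of Cursed Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the predictions of cursed sequential equilibrium (CSE) that survive small changes in the description of a game. Fix a finite multi-stage game with observed actions, at least two players and a full-support common prior, and fix any degree of cursedness $\chi\in(0,1)$. A nearby game adds public messages before each stage, adds private signals that are independent of the original types and almost independent of each other, and changes payoffs by a uniformly small amount. We prove that an outcome can be approximated by $\chi$-CSE of nearby games if and only if it is supported on the paths that survive a backward elimination procedure. The procedure does not involve the prior, and the approximating equilibria can be taken strict. In one-stage games of complete information this gives every distribution over correlated-rationalizable profiles, while Bayesian players reach only correlated equilibria. The effect is governed by entropy. With payoffs in $[0,1]$, a $\chi$-CSE is a Bayesian Nash equilibrium up to an error of $2\chi/(1-\chi)$ times the entropy of the opponents' types, however many stages there are. Conversely, for a fixed game and accuracy, $O(\chi^{-1}\log\chi^{-1})$ bits of signals suffice for the characterization as $\chi\to0$.

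## 1 Introduction

Cursed players underestimate how much other people's actions depend on their private information. Eyster and Rabin (2005) modeled this mistake in static games. Fong, Lin and Palfrey (2025), henceforth FLP, extended it to multi-stage games as *cursed sequential equilibrium* (CSE). They show that a little cursedness has little effect in a fixed game, and they derive sharp predictions for signaling, communication, reputation and voting.

To use CSE, an analyst must decide which private information to list among the types and which exchanges to list among the stages. Eyster and Rabin already warned that cursed predictions can depend on how a game is written down. This paper determines which predictions of CSE are unaffected by payoff-irrelevant information and almost costless talk.

Section 2 defines the games near a given finite game. They keep a full-support common prior. They add rounds of public messages, add signals that are almost independent private random numbers, and change payoffs by at most $\varepsilon$. Section 2 also defines a backward elimination procedure, which we call belief-free $\chi$-rationalizability.

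Our main result is Theorem 1 in Section 3. For every $\chi\in(0,1)$ and at least two players, the limits of $\chi$-CSE outcomes of nearby games are exactly the outcomes supported on rationalizable paths. Thus the prior has no effect on the robust predictions of CSE, and the equilibrium hypothesis adds nothing to iterated elimination. Matching pennies gives an illustration. With Bayesian players, each side wins with probability close to one half in every nearby game. With any $\chi\in(0,1)$, some nearby game has a strict CSE in which player 1 wins with probability close to one.

The force behind the theorem is that a cursed listener doubts true statements. When the speaker confirms them, she is surprised, and she draws an inference from an event that was certain to occur. A suitable public conversation of this kind turns a common prior into any desired system of subjective beliefs. The remaining difficulty is to make the players willing to hold the conversation, although each could sabotage it.

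Section 3 also measures how much private information this takes. Theorem 2 bounds the true gain from deviating in any CSE by a multiple of $\chi/(1-\chi)$ times an entropy, with no dependence on the horizon. For uniform priors its bound is asymptotically exact. Proposition 1 shows that the construction behind Theorem 1 needs only a logarithmic factor more than $1/\chi$ bits. Section 4 applies the results to normal-form games and to the signaling and centipede games studied by FLP.

The closest work is that of Cohen and Li. Cohen and Li (2022) propose a different dynamic concept, motivated in part by the dependence of cursedness on the description of the game. Cohen and Li (2026) define cursed rationalizability for static games, holding beliefs about types at the prior, and show that it can be strictly weaker than cursed equilibrium. Our elimination procedure uses their cursed best reply, leaves beliefs about types free as in Battigalli and Siniscalchi (2003) and Bergemann and Morris (2017), and works backward as in Penta (2015).

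Brandenburger and Dekel (1987) showed that heterogeneous priors reduce equilibrium to rationalizability, and our proof builds on their idea of using a type to name a rationalizing conjecture. Related robustness results include Fudenberg, Kreps and Levine (1988), Weinstein and Yildiz (2007), and Oyama and Tercieux (2010). Here the prior is common, the payoff change is small in every state, and the disagreement arises during play.

The CSE updating rule is the conservative rule of Epstein, Noor and Sandroni (2010). Azrieli and Das (2026) show that a sender with commitment can exploit it by releasing information sequentially. Levy, Moreno de Barreda and Razin (2022) obtain full manipulation of a receiver who neglects correlation. In our setting nobody commits, and all players' higher-order beliefs must be controlled together. The same updating rule is the Soft-Bayes algorithm of Orseau, Lattimore and Legg (2017), whose Theorem 1 is the key inequality in our Theorem 2. Encoding public messages with private keys is a standard device in the literature on communication in games; see Forges (1990).

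## 2 The Model

### 2.1 Multi-Stage Games with Observed Actions

A game $\Gamma$ has $n\ge2$ players, finite type sets $\Theta_i$, and a full-support common prior $F$ on $\Theta=\prod_i\Theta_i$. There are $T$ stages. At a public history $h$ the players simultaneously choose from finite sets $A_i(h)$, and the profile $a\in A(h)$ is then observed. A terminal history $h^T$ is called a *path*. Payoffs $u_i(h^T,\theta)$ are normalized to lie in $[0,1]$. An *outcome* $f$ assigns a distribution $f(\cdot\mid\theta)$ over paths to each type profile. Distances between distributions are in total variation unless stated otherwise, and the distance between outcomes is the maximum over $\theta$.

### 2.2 Cursed Sequential Equilibrium

For a belief $\mu$ on a finite set and a likelihood $\ell\ge0$ with $\langle\mu,\ell\rangle>0$, define
$$\Phi_\ell\,\mu=\chi\mu+(1-\chi)\frac{\ell\mu}{\langle\mu,\ell\rangle}.$$
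Fix a behavioral strategy profile $\sigma$ and a type $\theta_i$, which we suppress in her belief $\mu_i(\cdot\mid h)$. The average strategy of her opponents is
$$\bar\sigma_{-i}(a_{-i}\mid h)=\sum_{\theta_{-i}}\mu_i(\theta_{-i}\mid h)\,\sigma_{-i}(a_{-i}\mid h,\theta_{-i}).$$
She perceives them to use $\sigma^\chi_{-i}=\chi\bar\sigma_{-i}+(1-\chi)\sigma_{-i}$. Starting from $F(\cdot\mid\theta_i)$, Bayes' rule under this perception gives
$$\mu_i(\cdot\mid h,a)=\Phi_\ell\,\mu_i(\cdot\mid h),\qquad \ell=\sigma_{-i}(a_{-i}\mid h,\cdot),$$
whenever $\bar\sigma_{-i}(a_{-i}\mid h)>0$ (FLP, Lemma 1). An assessment $(\mu,\sigma)$ is *$\chi$-consistent* if it is a limit of totally mixed assessments that obey this rule. It is a *$\chi$-CSE* if, in addition, every type's continuation strategy is optimal at every history against $\sigma^\chi_{-i}$. Every finite game has a $\chi$-CSE (FLP, Proposition 1).

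Consistency implies
$$\mu_i(\theta_{-i}\mid h)\,\sigma^\chi_{-i}(a_{-i}\mid h,\theta_{-i})=\bar\sigma_{-i}(a_{-i}\mid h)\,\mu_i(\theta_{-i}\mid h,a).$$
Hence each type faces an ordinary decision tree. At $h$ she chooses $a_i$, and $a_{-i}$ is drawn from $\bar\sigma_{-i}(\cdot\mid h)$. At the end she receives the expectation of $u_i$ under her terminal belief. *Perceived probabilities* and *values* always refer to this tree.

An assessment is *$\varepsilon$-optimal* if no continuation strategy raises any type's value at any history by more than $\varepsilon$. A CSE is *strict* if it is pure and the prescribed action is the only optimal one at every information set.

### 2.3 Nearby Games

**Definition 1.** An *$\varepsilon$-extension* of $\Gamma$ is a finite multi-stage game with observed actions obtained as follows.

1. Player $i$'s type is $(\theta_i,z_i)$, with common prior $F\otimes q$. The distribution $q$ has full support on $Z=\prod_iZ_i$ and is within $\varepsilon$ of a product distribution.
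2. Finitely many stages of public messages are inserted before each stage of $\Gamma$.
3. Player $i$'s payoff is $u_i(h^T,\theta)+e_i$, where $h^T$ is the path in $\Gamma$ and $|e_i|\le\varepsilon$. The term $e_i$ depends only on her own type and the terminal history of the extension.

An outcome $f$ of $\Gamma$ is *$\chi$-attainable* if, for every $\varepsilon>0$, some $\chi$-CSE of some $\varepsilon$-extension induces an outcome within $\varepsilon$ of $f$.

### 2.4 Belief-Free Rationalizability

We define by backward induction a set $R_i(h)\subseteq\Theta_i\times A_i(h)$ of surviving actions and a set $W_i(\theta_i,h)\subseteq\Delta(\Theta_{-i})\times[0,1]$ of belief–value pairs. At a terminal history,
$$W_i(\theta_i,h)=\{(\pi,\ \mathbb E_\pi u_i(h,\theta_i,\cdot)):\pi\in\Delta(\Theta_{-i})\}.$$

Let $h$ be non-terminal, and let $B=(B_j)$ with $B_j\subseteq\Theta_j\times A_j(h)$. A *conjecture* of $\theta_i$ over $B$ is a distribution $\nu\in\Delta(B_{-i})$ together with a function $w:A(h)\to[0,1]$ such that
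$$\big(\chi\nu_\Theta+(1-\chi)\nu_\Theta(\cdot\mid a_{-i}),\ w(a)\big)\in W_i(\theta_i,(h,a))\quad\text{whenever }\nu(a_{-i})>0.\tag{1}$$
Here $\nu_\Theta$ is the marginal on types. The payoff of $a_i$ under the conjecture is $\sum_{a_{-i}}\nu(a_{-i})w(a_i,a_{-i})$.

**Definition 2.** $R(h)$ is the largest family $B$ in which every $(\theta_i,a_i)\in B_i$ is a best reply to some conjecture of $\theta_i$ over $B$. The set $W_i(\theta_i,h)$ is the convex hull of the pairs consisting of $\nu_\Theta$ and the best-reply payoff, over all conjectures of $\theta_i$ over $R(h)$. An action $a_i$ is *belief-free $\chi$-rationalizable*, or simply *rationalizable*, for $\theta_i$ at $h$ if $(\theta_i,a_i)\in R_i(h)$. A path is rationalizable at $\theta$ if all its actions are.

The family $R(h)$ is found by iterated deletion of pairs that are never best replies. By induction, every type retains an action, every belief $\pi$ appears in $W_i(\theta_i,h)$, and $W_i(\theta_i,h)$ is compact and convex. The prior plays no role.

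In a one-stage game, a conjecture evaluates actions under $\chi(\nu_\Theta\otimes\nu_A)+(1-\chi)\nu$, where $\nu_A$ is the marginal on actions. With private values this is ordinary belief-free rationalizability. With complete information it is correlated rationalizability.

## 3 General Properties of Attainable Outcomes

### 3.1 The Characterization

**Theorem 1.** Let $\Gamma$ be as in Section 2.1, and let $\chi\in(0,1)$.

1. There is $\varepsilon_0>0$ such that, in every $\chi$-CSE of every $\varepsilon_0$-extension, players take only rationalizable actions of $\Gamma$, on and off the equilibrium path.
2. Suppose each $f(\cdot\mid\theta)$ is supported on paths rationalizable at $\theta$. Then for every $\varepsilon>0$, some $\varepsilon$-extension has a strict $\chi$-CSE whose outcome is within $\varepsilon$ of $f$.

Consequently, $f$ is $\chi$-attainable if and only if each $f(\cdot\mid\theta)$ is supported on paths rationalizable at $\theta$.

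*Proof.* See Appendix A. ∎

Part 2 rests on two devices. The first is a *confirmation test*. A speaker announces $Q$ private coin flips, one at a time. He then says "yes" if all his announcements were true or if his signal lies in a set $B$. Since he announces truthfully, he always says yes. A cursed listener, however, gives each announcement probability only $1-\chi/2$ of being true. For large $Q$ she treats the yes as strong evidence for $B$. The test therefore reproduces a cursed update on any event, true or false, with probability one. Cursed updates do not commute, and a suitable sequence of them installs arbitrary subjective beliefs about the signals. Players go along with the tests because each expects the others to fail the last one.

This is not enough when the original types matter. A message that moves beliefs about $\theta$ changes subsequent play, so a speaker may want to withhold it. The second device solves this problem. Each listener has a private *password*. She expects to hear it, and she treats any other word as evidence. A speaker does not know the password, so he believes that almost anything he says will have the same effect. Password rounds reset every player's belief before each stage of $\Gamma$, and nobody thinks she can interfere.

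### 3.2 Cursedness and Entropy

For a fixed $\chi$, Theorem 1 might suggest that long games are enough to produce arbitrary behavior. The next result shows that they are not. The *true gain* of a type is the most she can add to her expected payoff by changing her strategy, computed at the start of the game under $F(\cdot\mid\theta_i)$ and the actual $\sigma_{-i}$.

**Theorem 2.** Let $\chi\in(0,1)$ and $\kappa=\chi/(1-\chi)$. Consider any $\chi$-CSE of any game as in Section 2.1.

1. The true gain of $\theta_i$ is at most
$$2\Big(1-\sum_{\theta_{-i}}F(\theta_{-i}\mid\theta_i)^{1+\kappa}\Big)\le 2\kappa\,\mathrm{Ent}\big(F(\cdot\mid\theta_i)\big),$$
where $\mathrm{Ent}$ is Shannon entropy in natural units.
2. If $F(\cdot\mid\theta_i)$ is uniform on $m$ profiles, the true gain is at most $\min\{1,m^\kappa-1\}$.

Moreover, for every $m\ge2$ there is a game with such a uniform prior and a $\chi$-CSE in which the true gain is at least $\min\{1,e^{-\kappa(1+\kappa)}m^\kappa-1\}$.

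*Proof.* See Appendix B. ∎

Thus, if $\chi\to0$ and $\chi\log m\to t$, the worst-case gain under uniform priors converges to $\min\{1,e^t-1\}$. Small cursedness is harmless when its product with entropy is small. Slightly more entropy than $1/\chi$ already gives the full conclusion of Theorem 1.

**Proposition 1.** For every $\Gamma$ and $\varepsilon>0$ there is a constant $C$ with the following property. For all $\chi\in(0,1/2]$, the extension in Theorem 1(2) can be chosen so that both $\log|Z|$ and the number of stages are at most $C\chi^{-1}\log(1/\chi)$.

*Proof.* See Appendix B. ∎

## 4 Applications

Payoffs in this section are left unnormalized where convenient. A positive affine rescaling does not affect attainability.

### 4.1 Games in Normal Form

**Corollary 1.** Let $\Gamma$ have one stage and complete information.

1. For every $\chi\in(0,1)$, the attainable outcomes are all the distributions over correlated-rationalizable profiles. For $\chi=0$, every attainable outcome is a correlated equilibrium.
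2. Let $f$ be such a distribution that is not a correlated equilibrium, and fix a sufficiently small $\varepsilon$. For $\chi\in(0,1/2]$, consider the $\varepsilon$-extensions that have a $\chi$-CSE with outcome within $\varepsilon$ of $f$. The least value of $\log|Z|$ among them lies between $c/\chi$ and $C\chi^{-1}\log(1/\chi)$, for constants $c,C>0$ independent of $\chi$.

*Proof.* The first assertion is Theorem 1. If $f$ is not a correlated equilibrium, some player gains $\Delta>0$ by replacing one action with another. In an extension she can follow her strategy and make the same replacement at the end. Her expected true gain is at least $\Delta-4\varepsilon$. For small $\varepsilon$ this is impossible when $\chi=0$. When $\chi>0$, Theorem 2 gives $\Delta-4\varepsilon\le2\kappa(1+2\varepsilon)\log|Z|$. The upper bound is Proposition 1. ∎

### 4.2 Signaling

In Example 1 of FLP, a sender of either of two types chooses $A$ or $B$, and a receiver answers $L$ or $R$. The sender's payoffs from $(A,L),(A,R),(B,L),(B,R)$ are $2,-1,4,1$. The receiver always prefers $R$ after $B$, while his best reply to $A$ depends on the sender's type. FLP show that pooling on $B$ is a $\chi$-CSE only if $\chi\le8/9$.

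**Claim 1.** For every $\chi\in(0,1)$, an outcome is attainable if and only if it never uses the path $(B,L)$.

*Proof.* Only $R$ survives after $B$, and both replies survive after $A$. So $B$ is worth $1$ to the sender, while $A$ can be worth $2$ or $-1$. Both messages are rationalizable for both types, and Theorem 1 applies. ∎

In particular, pooling on $B$ is attainable above the threshold $8/9$.

### 4.3 The Centipede Game with Altruists

In FLP's four-stage centipede game, taking at stages 1 to 4 gives $(4,1),(2,8),(16,4),(8,32)$, and passing throughout gives $(64,16)$. Player 1 is either selfish or an altruist who maximizes the sum of payoffs. Player 2 is selfish. FLP find that, when altruists are rare, cursedness reduces passing by the selfish type and eventually eliminates it.

**Claim 2.** For every $\chi\in(0,1)$ and every interior probability of altruism, an outcome is attainable if and only if the altruist always passes, the selfish player 1 takes at stage 3 if it is reached, and player 2 takes at stage 4 if it is reached.

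*Proof.* The stated actions are the only best replies at stages 4 and 3. At stage 2, taking gives $8$, and passing gives $32$ against an altruist and $4$ against a selfish type. Both actions therefore survive. At stage 1, passing is worth between $2$ and $16$ to the selfish type, against $4$ from taking. It is worth at least $10$ to the altruist, against $5$. Now apply Theorem 1. ∎

So nearby games support the selfish type's passing at stage 1 with probability close to one, however cursed the players are within $(0,1)$ and however rare the altruists.

## 5 Concluding Remarks

In finite games with $\chi\in(0,1)$, a restriction on outcomes holds across all nearby descriptions exactly when it follows from belief-free rationalizability. Sharper predictions of CSE require a commitment about which private information players treat as types and which exchanges they treat as stages. Theorem 2 quantifies one such commitment: a bound on the entropy of types bounds the departure from Bayesian incentives at every horizon.

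The results have limits. Theorem 1 concerns the existence of equilibria in specially constructed games with long conversations. It does not claim uniqueness, and it does not cover $\chi=1$. It also uses small payoff changes. With exactly costless messages, our construction gives $\chi$-consistent, $\varepsilon$-optimal assessments, and we do not characterize exact equilibria in that case. Finally, we do not know whether the logarithm in Proposition 1 can be removed.

## Appendix A: Omitted Proofs of Section 3.1

### Preliminaries

For full-support beliefs put $d(\mu,\mu')=\max_s|\log(\mu(s)/\mu'(s))|$. This metric dominates total variation.

**Lemma 1.**

(a) If a belief on pairs $(s,s')$ is updated with likelihood $\ell$, its marginal on $s$ is updated with likelihood $\mathbb E[\ell\mid s]$. If $\ell$ depends only on $s$, the conditional distribution of $s'$ given $s$ is unchanged.

(b) If $\max\ell=1$ and $\ell\le\ell'\le\ell+\delta$, then
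$$d(\Phi_\ell\mu,\Phi_{\ell'}\mu')\le2d(\mu,\mu')+\frac{\delta}{\chi(\min\mu')^2}.\tag{2}$$

*Proof.* Write $\Phi_\ell\mu=\mu\,[\chi+(1-\chi)\ell/\langle\mu,\ell\rangle]$. Part (a) follows at once. For (b), the Bayesian posteriors of $\mu$ and $\mu'$ under $\ell$ agree pointwise up to a factor $e^{2d(\mu,\mu')}$, and mixing with the priors preserves this. Next, the bracket for $\mu'$ is at least $\chi$, and $\langle\mu',\ell\rangle\ge\min\mu'$. Replacing $\ell$ by $\ell'$ changes the bracket by at most $\delta/(\min\mu')^2$. ∎

Unless stated otherwise, we attach to a pure profile the beliefs obtained from *uniform trembles*. In the limit, the likelihood of $a_{-i}$ is the indicator of $\prod_{j\ne i}E_j$. Here $E_j$ is the set of types of $j$ that choose $a_j$, or the set of all his types if none does. Since $\Phi_\ell\mu\ge\chi\mu$, beliefs keep full support and every such update is defined.

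**Lemma 2.** For every finite set $S$, target $\nu\in\Delta(S)$ and $\eta>0$, there are $\ell_1,\dots,\ell_L\in\Delta(S)$ such that $\Phi_{\ell_L}\cdots\Phi_{\ell_1}\mu$ is within $\eta$ of $\nu$ for every full-support $\mu$. For $\chi\le1/2$, the length $L$ can be bounded in terms of $|S|$ and $\eta$ alone.

*Proof.* Write $S=\{s_1,\dots,s_m\}$. Use the point masses at $s_1,\dots,s_m$ as likelihoods, in this order, and repeat the cycle $J$ times. The result is
$$\chi^{Jm}\mu+(1-\chi^{Jm})\lambda,\qquad \lambda(s_k)=\frac{(1-\chi)\chi^{m-k}}{1-\chi^m}.\tag{3}$$
As $J\to\infty$ this converges to $\lambda$ in $d$, uniformly in $\mu$ and, for $\chi\le1/2$, uniformly in $\chi$. Put $\lambda_k=\chi^k\lambda+(1-\chi^k)\nu$. The likelihood proportional to $\nu/\lambda_k$ takes $\lambda_k$ to $\lambda_{k+1}$. Append $k$ such updates, where $\chi^k\le\eta/2$. Then choose $J$ large, using (2) with $\delta=0$. ∎

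The next lemma is in the spirit of Jackson, Rodriguez-Barraquer and Tan (2012). Its bound does not grow with the number of stages.

**Lemma 3.** A pure, $\chi$-consistent, $\varepsilon$-optimal assessment is a strict $\chi$-CSE after adding to each payoff a term $e_i$ with $|e_i|\le\varepsilon$ that depends only on the terminal history and the player's own type.

*Proof.* Fix a type and her decision tree. Let $v(h)$ be the value of her strategy, $v^*(h)$ the optimal value, and $G=v^*-v\in[0,\varepsilon]$. We define a function $D$ with $G\le D\le\varepsilon$ by forward induction, starting from $D=\varepsilon$ at the root.

At the successors of $h$ that follow a deviation, set $D=G$. At those that follow the prescribed action, set $D=G+t(\varepsilon-G)$, with $t\in[0,1]$ chosen so that the expectation is $D(h)$. This is possible because the expectation of $G$ over these successors is at most $G(h)\le D(h)\le\varepsilon$.

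Add the terminal value of $D$ to her payoff. Following the strategy from $h$ now gives $v(h)+D(h)$. A one-stage deviation gives an expectation of $v^*$, which is at most $v^*(h)\le v(h)+D(h)$. Finally, subtract $\varepsilon$ times the fraction of stages at which she deviated. This makes every deviation strictly worse. ∎

### Proof of Theorem 1(1)

Let $B_j^\varepsilon(h)$ consist of the pairs $(\theta_j,a_j)$ such that some type $(\theta_j,z_j)$ plays $a_j$ with positive probability, in some CSE of some $\varepsilon$-extension, at a history whose $\Gamma$-part is $h$. These finite sets shrink as $\varepsilon$ falls. Hence there is $\varepsilon_0>0$ such that they equal fixed sets $B_j(h)$ for all $\varepsilon\le\varepsilon_0$.

Call $(\pi,v)$ an *$\varepsilon$-pair* of $\theta_i$ at $h$ if, in such an equilibrium and at a history with $\Gamma$-part $h$, some type $(\theta_i,z_i)$ has marginal belief $\pi$ on $\Theta_{-i}$ and value $v$. We show by backward induction that $B(h)\subseteq R(h)$, and that the distance from $\varepsilon$-pairs to $W_i(\theta_i,h)$ tends to zero uniformly as $\varepsilon\to0$. The second assertion is clear at terminal histories.

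Let $h$ be non-terminal. Take $\varepsilon_k\to0$ and, for each $k$, an information set of a type with first coordinate $\theta_i$ at which an action in $A_i(h)$ is chosen. Let $\nu_k$ be the joint law of $(\theta_{-i},a_{-i})$ under her belief and the actual strategies. Let $w_k(a)$ be her continuation value, set to zero if $\nu_k(a_{-i})=0$. For large $k$, $\nu_k$ is supported on $B_{-i}(h)$. She perceives $a_{-i}$ to have probability $\nu_k(a_{-i})$. By Lemma 1(a), her next marginal belief is the one displayed in (1), with $\nu_k$ in place of $\nu$.

By the induction hypothesis, every subsequential limit $(\nu,w)$ is a conjecture over $B(h)$. An action played along the whole sequence is a best reply to it. Every element of $B_i(h)$ admits such a sequence, so $B(h)\subseteq R(h)$. Her value converges to the best-reply payoff, so every limit of pairs at action stages lies in $W_i(\theta_i,h)$.

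At a message stage, her belief and value are the perceived expectations of her next belief and value. The pair is therefore a convex combination of pairs at the next action stage. Since $W_i(\theta_i,h)$ is convex, the same bound on the distance holds. ∎

### Proof of Theorem 1(2)

We may assume $\varepsilon<1$. Steps 1 to 3 construct the desired behavior under subjective priors. Steps 4 and 5 generate those priors from a common prior.

**Step 1: Scripts.**

A *script* for player $j$ is a list $s_j=(\theta_j,(c_j^h,a_j^h)_h)$. It gives a type and, for every non-terminal history $h$ of $\Gamma$, a *letter* $c_j^h\in\{0,\dots,|\Theta|\}$ and an action $a_j^h\in A_j(h)$. A script is rationalizable if $(\theta_j,a_j^h)\in R_j(h)$ for all $h$.

Fix $\theta_i$ and a belief $\mu$ over the opponents' scripts. Define $V(h,\mu)=\mathbb E_\mu u_i(h,\theta)$ at terminal histories. Otherwise define
$$U(h,\mu,a_i)=\sum_{a_{-i}}\mu(a^h_{-i}=a_{-i})\;V\big((h,a),\ \chi\mu+(1-\chi)\mu(\cdot\mid a^h_{-i}=a_{-i})\big),$$
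$$V(h,\mu)=\sum_c\mu(c^h_{-i}=c)\ \max_{a_i}U\big(h,\mu(\cdot\mid c^h_{-i}=c),a_i\big).$$
Terms of probability zero are omitted. These are the values in an idealized game in which opponents follow their scripts and she learns their letters before each stage. By induction, $U$ and $V$ are jointly continuous in $(\chi,\mu)$: each term is a probability times a bounded function that is continuous wherever that probability is positive. They depend on $\mu$ only through the types and the entries at $h$ and its successors, and $U$ does not use the letters at $h$.

**Lemma 4.** For every $g=(\theta_i,a_i)\in R_i(h)$, there is a belief $\nu^{h,g}$ over rationalizable scripts such that $a_i$ maximizes $U(h,\nu^{h,g},\cdot)$ for $\theta_i$.

*Proof.* We prove two statements by backward induction, using only beliefs over rationalizable scripts.

(i) For each conjecture $(\nu,w)$ over $R(h)$, some $\mu$ has type marginal $\nu_\Theta$ and satisfies $U(h,\mu,a_i)=\sum_{a_{-i}}\nu(a_{-i})w(a)$ for all $a_i$.

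(ii) For each $(\pi,v)\in W_i(\theta_i,h)$, some $\mu$ has type marginal $\pi$ and satisfies $V(h,\mu)=v$.

Statement (ii) is clear at terminal histories. For (i), apply (ii) at each $(h,a)$ with $\nu(a_{-i})>0$ to the pair in (1), obtaining a belief $\mu^a$. Its type marginal is at least $\chi\nu_\Theta$. Draw $(\theta_{-i},a_{-i}^h)$ from $\nu$. Conditionally independently given $\theta_{-i}$, draw the entries in the subtree at $(h,a)$ from $\mu^a(\cdot\mid\theta_{-i})$, for each such $a$. Fill in the remaining entries with letters and rationalizable actions arbitrarily. After the update on $a_{-i}$, the joint law of the types and the entries in that subtree is the same as under $\mu^a$. This proves (i).

For (ii), Carathéodory's theorem writes $(\pi,v)$ as an average of at most $|\Theta|+1$ pairs that come from conjectures. Mix the corresponding beliefs from (i), giving each component its own letter at $h$. The lemma now follows from (i). ∎

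We call $g$ a *goal*. For every type $\theta_i'$, fix a maximizer $\alpha_i(\theta_i',h,g)$ of $U(h,\nu^{h,g},\cdot)$ for that type, and choose it to be $a_i$ when $g=(\theta_i',a_i)$.

**Step 2: A game with subjective priors.**

A *plan* $\varphi$ assigns to each $\theta$ a path rationalizable at $\theta$. Let $Y$ be the set of pairs $y=(\theta,\varphi)$. Fix integers $M,L$, a finite set $\Omega$ of words, and a small $\delta>0$. Player $j$'s signal $k_j\in K_j$ consists of:

- a letter $c_j^h$ for each $h$, and a goal $g_j^{y,h}\in R_j(h)$ for each $(y,h)$;
- a plan, if $j=1$;
- for each $(y,h)$ and $l\le L$, a *password* $p_j^{y,h,l}\in\Omega$ and a *codebook* $\psi_j^{y,h,l}:S_j\to\Omega$.

Given $y$, his script is $s_j=(\theta_j,(c_j^h,\alpha_j(\theta_j,h,g_j^{y,h}))_h)$, and $S_j$ is the set of scripts that arise in this way. This set does not depend on $y$, and it contains all rationalizable scripts.

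Play begins with a *report stage*. Every player reports $\theta_j$, and player 1 also reports his plan. The reports determine $y$. At each history $h$ of $\Gamma$, the timing and the prescribed behavior are as follows.

1. For $M$ stages, every player announces $c_j^h$.
2. In password round $l=1,\dots,L$, every player announces $\psi_j^{y,h,l}(s_j)$.
3. Player $j$ is *disturbed* if in one of these rounds some opponent uttered $j$'s password for that round. An undisturbed player takes his script action. A disturbed player takes the first maximizer of $U(h,\mu,\cdot)$ in a fixed order, where $\mu$ is his current belief about scripts.

Beliefs depend only on behavior at earlier stages, so this defines a pure profile by forward induction. There are $T_1=1+T(M+L+1)$ stages.

Type $(\theta_i,k_i)$ has the subjective prior $F(\theta_{-i}\mid\theta_i)\beta_i(k_{-i}\mid k_i)$. Under $\beta_i$, the opponents' letters, goals, plan and passwords are independent and uniform. Their profiles of codebooks are independent across $(y,h,l)$ and independent of those variables.

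To specify the law of the codebooks at $(y,h,l)$, let $p=p_i^{y,h,l}$. Let $\ell_1,\dots,\ell_L$ be the likelihoods that Lemma 2 gives on $S_{-i}$ for the target $\nu^{h,g}$, where $g=g_i^{y,h}$. The accuracy is chosen below, and shorter sequences are padded with uniform likelihoods.

- With probability $1-\delta-\delta^2$, all the opponents' codebooks are constant and equal to $p$.
- With probability $\delta$, a profile $s^*_{-i}$ is drawn from $\ell_l$. Each $\psi_j$ equals $p$ except at $s_j^*$, where it is an independent uniform word.
- With probability $\delta^2$, all entries of all these codebooks are independent uniform words.

Thus $\beta_i$ has full support. Given the scripts, the probability that every opponent says $p$ is at least $1-2\delta$. The probability of any particular message profile that avoids $p$ is
$$\delta\,|\Omega|^{-(n-1)}\big(\ell_l(s_{-i})+\delta\big).\tag{4}$$

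These calculations remain valid at every history because of the following independence property. By induction on stages, a player's moves depend on his codebooks only for rounds already reached, and on his passwords only for action stages already reached. This includes the moves of a disturbed player, since his belief about scripts is computed from the public history, his type $\theta_j$, his goals, and the passwords he has used so far. Hence, by Lemma 1(a), player $i$ regards the codebooks of a round not yet played as distributed according to $\beta_i$, independently of the scripts. When she chooses her action at $h$, she also regards the opponents' passwords at $h$ as uniform and independent of the scripts.

**Step 3: Incentives and the outcome under subjective priors.**

**Lemma 5.** The parameters can be chosen so that this profile is $\varepsilon/2$-optimal. They can also be chosen so that, if the signals are actually drawn from a suitable full-support product distribution $q^0$ on $K=\prod_jK_j$, the outcome is within $\varepsilon$ of $f$.

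*Proof.* Put $\eta=\varepsilon/(14T)$. Fix a type of player $i$, and let $\mu$ be her current belief about scripts. Define a benchmark value as follows. It is $V(h,\mu)$ when the letter stages at $h$ begin, and at terminal histories. It is $\max_{a_i}U(h,\mu,a_i)$ during the password rounds and at the action stage. Inside the letter stages it is the perceived expectation of its value when they end. At the report stage it is the perceived expectation of its next value.

These expectations do not depend on her own messages. For the report stage, this is because her next belief about scripts is determined by the opponents' type reports, whichever $y$ results. We now bound the expected changes in the benchmark.

*Letters.* During the letter stages, the conditional beliefs $\mu(\cdot\mid c)$ do not change. The marginal $\xi$ on letter profiles moves to $\xi'=\chi\xi+(1-\chi)\mathbf 1_c$ with perceived probability $\xi(c)$. It is a martingale, and direct calculation gives
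$$\mathbb E\big[1-\|\xi'\|_2^2\big]=\big(1-(1-\chi)^2\big)\big(1-\|\xi\|_2^2\big).$$
After $M$ stages, draw $c$ from the final marginal $\xi_M$. Its unconditional law is the initial marginal. The expected distance between the final belief and $\mu(\cdot\mid c)$ is $\mathbb E[1-\|\xi_M\|_2^2]\le(1-(1-\chi)^2)^M$. By uniform continuity of $U$, we can fix $M$ so that the expected change in the benchmark over these stages is at most $\eta$ in absolute value.

*Her own action.* Choose $\eta'>0$ so that beliefs within $2\eta'$ of each other give values of $U$ within $\eta/2$. Apply Lemma 2 with accuracy $\eta'$. This fixes $L$ and $T_1$. Every script profile has probability at least $m_0\chi^{T_1}$ at every history, where $m_0>0$ depends only on $\Gamma$.

If she is undisturbed, (4) shows that her belief was updated with likelihoods $\ell_1+\delta,\dots,\ell_L+\delta$. By (2), for small $\delta$ it is within $2\eta'$ of $\nu^{h,g}$, whatever happened earlier. Her script action then maximizes $U(h,\mu,\cdot)$ up to $\eta$. If she is disturbed, her action maximizes it exactly.

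*Password rounds.* Whatever she says, she expects with probability at least $1-2\delta$ to hear her password from everyone. In that case her belief moves by at most $2\delta$. For small $\delta$, the expected change in the benchmark is therefore at most $\eta/L$ per round in absolute value.

*Opponents' actions.* At the action stage she assigns probability at most $n^2L/|\Omega|$ to some opponent's being disturbed. So the joint law $\nu$ of the opponents' scripts and actions is within that distance of the law under which they follow their scripts. Her expected benchmark after $a_i$ is
$$\sum_{a_{-i}}\nu(a_{-i})\,V\big((h,a),\ \chi\nu_S+(1-\chi)\nu_S(\cdot\mid a_{-i})\big),$$
where $\nu_S$ is the marginal on scripts. This expression is uniformly continuous in $\nu$. For large $|\Omega|$ it is within $\eta$ of $U(h,\mu,a_i)$.

Summing these errors, every continuation strategy yields at most the benchmark plus $3T\eta$. The prescribed strategy yields at least the benchmark minus $4T\eta$. The profile is therefore $\varepsilon/2$-optimal.

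It remains to choose $q^0$. Draw player 1's plan by drawing $\varphi(\theta)$ from $f(\cdot\mid\theta)$, independently for each $\theta$. For $y=(\theta,\varphi)$ and $h$ on the path $\varphi(\theta)$, set $g_j^{y,h}=(\theta_j,a_j)$, where $a_j$ is $j$'s next action on that path. Fix the other goals arbitrarily, and draw letters, passwords and codebooks independently and uniformly. This is a product distribution across players.

If nobody is disturbed, play follows $\varphi(\theta)$. The true probability that anyone is ever disturbed is at most $Tn^2L/|\Omega|$, which is below $\varepsilon/2$ for large $|\Omega|$. Finally, mix each player's distribution with the uniform one, using weight $\varepsilon/(2n)$ on the latter. The resulting $q^0$ has full support and gives an outcome within $\varepsilon$ of $f$. ∎

**Step 4: Installing the subjective priors.**

Give each player $j$ an additional bit $b_j$, and write $x_j=(k_j,b_j)$. A *test* is specified by sets $B_j\subseteq K_j\times\{0,1\}$. For each test, every player has $Q$ fair coins, independent of everything else and used nowhere else. The players announce their coins one player and one coin at a time. Then they simultaneously say yes or no. Player $j$ says yes exactly when $x_j\in B_j$ or all his $Q$ announcements were true.

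Under this behavior, everybody says yes with probability one. By Lemma 1(a), an announcement leaves a listener's belief about the other variables unchanged. The coin remains independent of them, and she believes it equals the announced value with probability $\chi/2+(1-\chi)=1-\chi/2$. Put $\zeta=(1-\chi/2)^Q$. Whatever values were announced, player $i$ updates her belief about $x_{-i}$ after a unanimous yes with likelihood
$$\prod_{j\ne i}\big(\mathbf 1_{B_j}+\zeta\,\mathbf 1_{B_j^c}\big),\tag{5}$$
which lies between $\mathbf 1_{B_{-i}}$ and $\mathbf 1_{B_{-i}}+\zeta$.

**Lemma 6.** For every $\eta\in(0,1)$ there are a full-support distribution of $x$ and a finite sequence of tests with the following properties.

1. The marginal on $K$ is $q^0$, and the distribution is within $\eta$ of a product distribution.
2. At every history at which everyone has said yes in all the tests, every type's belief about $k_{-i}$ is within $d$-distance $\eta$ of $\beta_i(\cdot\mid k_i)$.
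3. The last test has $B_j=\emptyset$ for all $j$, and $\zeta\le\eta$.

*Proof.* Enumerate $K$, and let $\lambda\in\Delta(K)$ be as in (3), with marginal $\lambda_{-i}$ on $K_{-i}$. Define
$$\rho_i(k)=\frac{\beta_i(k_{-i}\mid k_i)}{\lambda_{-i}(k_{-i})},\qquad \gamma_j(k)=\tau\,\frac{\big(\prod_{l=1}^n\rho_l(k)\big)^{1/(n-1)}}{\rho_j(k)},$$
where $\tau>0$ is chosen so that $\max_{j,k}\gamma_j(k)=\eta/n$. Then
$$\prod_{j\ne i}\gamma_j(k)=\tau^{n-1}\rho_i(k).\tag{6}$$
Draw $k$ from $q^0$. Given $k$, draw the bits independently with $\Pr(b_j=1\mid k)=\gamma_j(k)$. All bits are zero with probability at least $1-\eta$, which gives property 1.

We first analyze the tests with (5) replaced by $\mathbf 1_{B_{-i}}$. Cycle $J$ times through the elements $k^*$ of $K$, using the sets $B_j=\{k_j=k_j^*\}$. As in (3), player $i$'s belief about $k_{-i}$ converges in $d$ to $\lambda_{-i}$ as $J\to\infty$, whatever her own type. Her conditional belief about $b_{-i}$ given $k_{-i}$ is unchanged. By conditional independence of the bits, it gives probability $\prod_{j\ne i}\gamma_j(k)$ to all of them being one, whatever her own bit.

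Next run $M'$ tests with $B_j=\{b_j=1\}$. These take a belief $\mu$ to
$$\chi^{M'}\mu+(1-\chi^{M'})\,\mu(\cdot\mid b_j=1\text{ for all }j\ne i).$$
As $J$ and $M'$ grow, its marginal on $K_{-i}$ converges to the distribution proportional to $\lambda_{-i}\prod_{j\ne i}\gamma_j$. By (6), this is $\beta_i(\cdot\mid k_i)$.

Fix $J$ and $M'$ so that the $d$-distance is at most $\eta/2$. By (2), the actual likelihoods (5) add at most $\eta/2$ when $Q$ is large. Finally, append the test with empty sets. Its likelihood is constant, so it leaves beliefs about $x_{-i}$ unchanged. ∎

**Step 5: The equilibrium.**

Choose $\eta$ so that $2(T_1+1)2^{T_1}\eta\le\varepsilon/2$, and apply Lemma 6. All signals are independent of $\theta$. The extension begins with the tests and continues with the stages of Step 2. No move in the tests depends on $\theta$. So at their end, each player's belief about $\theta_{-i}$ is still $F(\cdot\mid\theta_i)$, independently of the signals.

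*If everyone always said yes*, the players use the strategies of Step 2, as functions of $(\theta_j,k_j)$ and the subsequent history. Beliefs about $(\theta_{-i},k_{-i})$ start within $d$-distance $\eta$ of the subjective priors, and they are updated on the same events as in Step 2. By (2), they remain within $2^{T_1}\eta$ of the beliefs there. The value of every continuation strategy therefore changes by at most $(T_1+1)2^{T_1}\eta$. This continuation is $\varepsilon$-optimal.

*If someone said no*, the players send a fixed message at every message stage after the tests and play a fixed $\chi$-CSE $(\mu^0,\sigma^0)$ of $\Gamma$. To make this pure, add to $z_j$ one independent variable for each $(\theta_j,h)$, taking values in the support of $\sigma_j^0(\cdot\mid h,\theta_j)$ with that law. Player $j$ plays its realization.

At these action stages we replace uniform trembles by those that justify $\mu^0$. Write the tail of the justifying sequence as $(1-t_r)\sigma^0+t_r\tilde\sigma^r$, with $t_r\to0$ and $\tilde\sigma^r$ totally mixed. Let each type tremble to $\tilde\sigma^r$ with probability $t_r$, and pass to a subsequence along which beliefs converge. By Lemma 1(a), beliefs about $\theta_{-i}$ and perceived action probabilities are those of $(\mu^0,\sigma^0)$. This continuation is exactly optimal. Its initial value $v_i(\theta_i)$ does not depend on what was said in the tests.

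*During the tests*, consider any information set of player $i$. Whatever she does, her perceived probability that all opponents say yes in the last test is $\zeta^{n-1}\le\eta$. Hence every continuation strategy gives her at most $v_i(\theta_i)+\eta$, and the prescribed one gives at least $v_i(\theta_i)-\eta$.

We have constructed a pure, $\chi$-consistent, $\varepsilon$-optimal assessment with unchanged payoffs. The signal distribution has full support and is within $\varepsilon$ of a product distribution. Lemma 3 makes the assessment a strict $\chi$-CSE of an $\varepsilon$-extension. On the true path everyone says yes, and $k$ has law $q^0$. By Lemma 5, the outcome is within $\varepsilon$ of $f$. ∎

## Appendix B: Omitted Proofs of Section 3.2

### Proof of Theorem 2

**Upper bounds.** Fix $\theta_i$, and write $F$ for $F(\theta_{-i}\mid\theta_i)$. For any strategy $\tau$ of player $i$, let $P_\tau$ and $\tilde P_\tau$ be the true and perceived laws of $(\theta_{-i},h^T)$. At a point with $P_\tau>0$, put
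$$r_t=\frac{\sigma_{-i}(a^t_{-i}\mid h^{t-1},\theta_{-i})}{\bar\sigma_{-i}(a^t_{-i}\mid h^{t-1})}>0.$$
The updating rule and the weighted arithmetic–geometric mean inequality give
$$1\ge\mu_i(\theta_{-i}\mid h^T)=F\prod_t\big(\chi+(1-\chi)r_t\big)\ge F\prod_tr_t^{1-\chi}.$$
This is the Soft-Bayes inequality. Applying the same mean inequality again,
$$\frac{\tilde P_\tau}{P_\tau}=\prod_t\Big(1-\chi+\frac{\chi}{r_t}\Big)\ge\prod_tr_t^{-\chi}\ge F^\kappa.$$

Put $\Lambda=\sum_{\theta_{-i}}F^{1+\kappa}$. For every $\tau$, the measure $\tilde P_\tau-F^\kappa P_\tau$ is nonnegative and has mass $1-\Lambda$. Perceived optimality of $\sigma_i$ gives
$$P_\tau(F^\kappa u_i)\le\tilde P_\tau(u_i)\le\tilde P_{\sigma_i}(u_i)\le P_{\sigma_i}(F^\kappa u_i)+1-\Lambda.$$
Also $P_\tau((1-F^\kappa)u_i)\le1-\Lambda$ and $P_{\sigma_i}((1-F^\kappa)u_i)\ge0$. Adding these bounds shows that the true gain is at most $2(1-\Lambda)$. The entropy bound follows from $1-F^\kappa\le\kappa\log(1/F)$. If the prior is uniform, then $F^\kappa=\Lambda=m^{-\kappa}$, and the last display alone bounds the gain by $m^\kappa-1$.

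**Lower bound.** Player 1 has $m$ equally likely types and a constant payoff. Player 2 has one type. She first chooses *safe* or *bet*. Then, in each of $m-1$ stages, player 1 either removes one of the remaining type labels or says "error". In a final stage he says "ok" or "error". After an error, all remaining moves are trivial.

Player 1 says "error" exactly when his own label has been removed. Otherwise he removes one of the other remaining labels uniformly at random or, in the final stage, says "ok". So no error ever occurs on the true path.

Suppose $k$ labels remain and no error has occurred. Let $e_k$ be player 2's belief that the true label has been removed. This is also her perceived probability of an error at that stage. She regards the remaining labels as equally likely, so
$$e_m=0,\qquad e_{k-1}=\chi\Big(e_k+\frac{1-e_k}{k}\Big).$$
Since $\chi(1+\kappa)=\kappa$, backward induction gives $e_k\le\kappa/(k+1)$. Summing the recursion and rearranging,
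$$\sum_{k=1}^me_k=\kappa\Big(\sum_{k=2}^m\frac1k-\sum_{k=1}^m\frac{e_k}{k}\Big)\ge\kappa(\log m-1-\kappa).$$
Her perceived probability of no error is therefore
$$s=\prod_k(1-e_k)\le e^{\kappa(1+\kappa)}m^{-\kappa}.$$

Let *bet* pay $1$ if an error occurs and $0$ otherwise. Let *safe* pay $r=\min\{1,1/s-1\}$ if no error occurs and $0$ otherwise. Since $1-s\ge rs$, betting is optimal for her. Player 1 is indifferent, so these strategies, with any consistent beliefs, form a $\chi$-CSE. Her true gain from switching to *safe* is $r$. ∎

### Proof of Proposition 1

We follow the choices made in Appendix A for $\chi\le1/2$. A quantity is *bounded* if it has a bound depending only on $\Gamma$ and $\varepsilon$. The letter $C$ denotes such a bound, which may change from line to line.

The functions used in Lemma 5 are jointly continuous in $\chi\in[0,1/2]$ and beliefs, so their moduli of continuity are uniform in $\chi$. Together with Lemma 2, this shows that $M$, $L$, $|\Omega|$, $T_1$ and $|K|$ can be taken bounded. Beliefs about scripts are at least $m_0\chi^{T_1}$, so (2) shows that $\delta=\chi^C$ suffices. Every entry of every $\beta_i$ is then at least $\chi^C$, and the entries of $q^0$ are bounded away from zero.

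In Lemma 6, the required accuracy $\eta$ is bounded away from zero, and the entries of $\lambda$ are at least $\chi^C$. Hence the entries of each $\gamma_j$, and of the prior on $x$, are at least $\chi^C$. The number $J$ of cycles is bounded, by the uniform convergence in (3). The number $M'$ is bounded because it need only make $\chi^{M'}/\min\beta_i$ small. So the number of tests is bounded, and beliefs about $x_{-i}$ stay above $\chi^C$ throughout them.

By (2), it now suffices that $\zeta\le\chi^C$. Since $\zeta\le e^{-\chi Q/2}$, we may take $Q=\lceil2C\chi^{-1}\log(1/\chi)\rceil$. The signals consist of a bounded part and a bounded multiple of $Q$ coins, and the number of stages is a bounded multiple of $Q$. ∎
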